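\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\tr}{t_{\mathrm{rel}}}

\begin{document}
\title[The Gibbs sampler with many colours]{The mixing time of the Gibbs sampler for the\\ 1-D Ising model with many colours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10, Secondary: 60K35, 82C20.}
\keywords{Gibbs sampler, Potts model, mixing time, cutoff, nucleation and growth.}

\begin{abstract}
Helali (2018) bounded the second eigenvalue of the Gibbs sampler for the one-dimensional Ising model with $n$ sites and $N$ colours by $1-1/(n^2K)$, where $K=(e^{4/T}+N-1)/N$. We determine how far the resulting convergence bound can be improved when there are many colours and the temperature is low. Let $\xi=(e^{2/T}+N-1)/N$. If $K/\xi^2$ and $n/\xi$ exceed an absolute constant, the mixing time is of order $\xi^2\log(n/\xi)+\xi\sqrt{K\log(1+n^2/K)}$ sweeps, while the relaxation time is of order $\xi^2$. If $n/\xi\to\infty$ and $K/\xi^2\gg\log(n/\xi)$, we find the exact asymptotics. There is cutoff when $n^2/K$ tends to $0$ or $\infty$. In between there is no cutoff, and the limit profile is the tail of a Johnson--Mehl cover time.
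\end{abstract}
\maketitle

\section*{Introduction}
The one-dimensional Ising model with $N\ge2$ colours, or Potts chain, at temperature $T>0$ is the distribution
$$\pi(x)=\frac1{Z_T}\exp\Big\{\frac1T\sum_{k=1}^{n-1}\big(\mathbf 1_{\{x_k=x_{k+1}\}}-\mathbf 1_{\{x_k\ne x_{k+1}\}}\big)\Big\},\qquad x\in\{1,\dots,N\}^n .$$
One step of the Gibbs sampler $P$ redraws the colour of a uniformly chosen site from its conditional law. Since $P$ is an average of orthogonal projections, its eigenvalues $1>\beta_1\ge\beta_2\ge\cdots$ are nonnegative. We count time in \emph{sweeps} of $n$ steps and put
$$d(t)=\max_x\|P^{\lfloor nt\rfloor}(x,\cdot)-\pi\|_{\rm var},\qquad \tm=\inf\{t:d(t)\le\tfrac14\},\qquad \tr=\frac1{n(1-\beta_1)}.$$
A sequence of chains has \emph{cutoff} at $t_*$ if $d(st_*)$ tends to $1$ for $s<1$ and to $0$ for $s>1$. Our results involve the parameters
$$\xi=\frac{e^{2/T}+N-1}{N},\qquad K=\frac{e^{4/T}+N-1}{N},\qquad M=\frac K{\xi^2}=1+(N-1)\Big(1-\frac1\xi\Big)^2 .$$
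The number $\xi$ is the correlation length: under $\pi$, each site repeats the colour of its predecessor with probability $\theta=1-1/\xi$, and otherwise takes a uniform colour. The number $M\le N$ is large exactly when $N$ and $e^{4/T}/N$ are both large.

The constant $K$ is the one obtained by Helali \cite{He}, who extended a canonical path computation of Shiu and Chen \cite{SC} from two colours to $N$ colours. We recall his bound together with the inequality that turns it into a convergence rate.

\begin{theo}[Diaconis and Stroock \cite{DS}; Helali \cite{He}]\label{t1}
For all $x$ and $k$,
$$4\|P^k(x,\cdot)-\pi\|_{\rm var}^2\le\frac{1-\pi(x)}{\pi(x)}\,\beta_1^{2k},\qquad\text{and}\qquad\beta_1\le1-\frac1{n^2K}.$$
\end{theo}

This gives $\tm=O(n^2K\log(N\xi))$. We prove matching lower and upper bounds on $\tm$ when $M$ and $n/\xi$ are large (Theorem~\ref{t3}), and exact asymptotics when $n/\xi\to\infty$ and $M\gg\log(n/\xi)$ (Theorem~\ref{t2}). In this range $K$ does not affect the order of the relaxation time, but it cannot be removed from the mixing time, where it appears under a square root.

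The reason is that a monochrome region can only be destroyed from its ends or by droplets of new colours. Droplets appear at rate about $1/K$ per site and grow linearly if they survive. We show that the sampler mixes when they have covered the chain. The dynamics is not monotone, so the main difficulty is the upper bound. We prove it by a coupling in which a newly drawn colour is unlikely to coincide with the few colours that matter near it.

\section{Main results}
\subsection{Representation of the updates}\label{s11}
Let each site be updated at rate $1$ in continuous time, and put
$$v=\frac1{2\xi-1},\qquad a=\frac{1-v}2,\qquad b=v-\frac1K,\qquad\text{so that}\quad\Big(1-\frac1M\Big)v\le b\le v .$$
Each site $2\le x\le n-1$ receives independent Poisson processes of \emph{marks}. Every mark carries an independent uniform colour $U$.
\begin{itemize}
\item At a \emph{copy mark} (rate $a$ for each neighbour), $x$ takes the colour of that neighbour.
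\item At a \emph{branching mark} (rate $b$), $x$ takes the colour of its neighbours if they agree, and takes $U$ otherwise.
\item At a \emph{nucleation mark} (rate $1/K$), $x$ takes $U$.
\end{itemize}
Write $w=e^{2/T}$. If the neighbours agree, their colour is chosen with probability $1-\frac1K+\frac1{KN}=\frac{w^2}{w^2+N-1}$. If they differ, each of their colours is chosen with probability $a+\frac vN=\frac w{2w+N-2}$. The remaining colours are equally likely, so this is the Gibbs update. The decomposition is the one used by Newman, Ravishankar and Schertzer \cite{NRS}.

To include the two ends, call $1,\dots,n$ the \emph{real} sites and all other integers \emph{ghost} sites. Ghost sites have no marks, and carry fixed, pairwise distinct colours outside $\{1,\dots,N\}$. Sites $1$ and $n$ copy their real neighbour at rate $\theta$ and have branching marks at rate $1/\xi$. This is again the Gibbs update.

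\subsection{Exact asymptotics of the distance to equilibrium}
Let $(y_i,s_i)$ be a Poisson process of intensity $\lambda\ge0$ on $[0,1]\times[0,\infty)$, and let
$$\cT_\lambda=\max_{0\le y\le1}\ \min\Big\{y,\ 1-y,\ \inf_i\big(s_i+|y-y_i|\big)\Big\}\le\frac12 .$$
This is the time at which $[0,1]$ is covered by intervals growing at unit speed from the Poisson points and from the two ends. It is the meeting time of two fronts, so its only atom is at $1/2$. For $\lambda>0$ we have $0<\PP(\cT_\lambda>s)<1$ whenever $0<s<1/2$.

\begin{theo}\label{t2}
Consider a sequence of triples $(n,N,T)$ with $n/\xi\to\infty$ and $M/\log(n/\xi)\to\infty$.
\begin{enumerate}[label=\rm\alph*)]
\item If $n^2/K\to\infty$, there is cutoff at
$$t_*=\sqrt{\big(\xi^2-\tfrac14\big)\,K\log(n^2/K)} .$$
\item If $\dfrac{4\xi-2}{2\xi+1}\cdot\dfrac{n^2}K\to\lambda\in[0,\infty)$, then for every $s>0$ with $s\ne\frac12$,
$$d\big((2\xi-1)ns\big)\longrightarrow\PP(\cT_\lambda>s).$$
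In particular there is cutoff at $(\xi-\frac12)n$ if $\lambda=0$, and no cutoff if $\lambda>0$.
\end{enumerate}
\end{theo}

\subsection{Uniform bounds for the mixing time}
We write $\asymp$ for equality up to absolute constant factors.

\begin{theo}\label{t3}
There is an absolute constant $C_0$ such that, if $M\ge C_0$ and $n\ge C_0\xi$, then
$$\tm\asymp\xi^2\log(n/\xi)+\xi\sqrt{K\log(1+n^2/K)} .$$
\end{theo}

The proof also gives the order of the second eigenvalue, which allows a comparison of the two times.

\begin{cor}\label{c1}
Under the assumptions of Theorem~\ref{t3}, $\tr\asymp\xi^2$. In particular, in Theorem~\ref{t2}\,b) with $\lambda>0$, cutoff fails although $\tm/\tr\asymp n/\xi\to\infty$.
\end{cor}

\section{Discussion}
The bounds of Ingrassia \cite{In}, Shiu and Chen \cite{SC} and Helali \cite{He} all pass through the eigenvalue $\beta_1$. In the range of Theorem~\ref{t3} we always have $\tm=O(n\xi)$, so Theorem~\ref{t1} loses a factor of order at least $nK/\xi$. Even the exact value of $\beta_1$, inserted in Theorem~\ref{t1}, would give only $O(n\xi^2\log(N\xi))$.

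As an example take $T=2/\log N$ with $N\gg\log n$. Then $\xi\to2$, $K\sim N$ and $\tr\asymp1$. Nevertheless:
\begin{itemize}
\item for $N\ll n^2$ there is cutoff at $\frac12\sqrt{15N\log(n^2/N)}$;
\item for $N=n^2$ we have $d(3ns)\to\PP(\cT_{6/5}>s)$ for $s\neq\frac12$, and there is no cutoff;
\item for $N\gg n^2$ there is cutoff at $3n/2$.
\end{itemize}
The condition $\tm/\tr\to\infty$ is known not to imply cutoff in general, by examples of Aldous and Pak (see \cite[Chapter 18]{LP}). Here it fails for a homogeneous ferromagnet on a path.

For fixed $N$ and $T$, mixing in $O(\log n)$ sweeps is classical (see \cite{Ma}). Lubetzky and Sly proved cutoff for the Ising model \cite{LS1}, at a time determined by the spectral gap, and for the Potts model at high temperature \cite[Theorem 3]{LS2}. In one dimension the temperature condition of the latter result forces $K<5/2$, so it does not meet the range of Theorem~\ref{t2}. Yang and Sly \cite{YS} recently studied the location of the Potts cutoff by information percolation. We know of no earlier determination of the mixing time as $M\to\infty$.

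The growth model behind $\cT_\lambda$ goes back to Kolmogorov and to Johnson and Mehl; see \cite{PH} for its cover times. Relaxation on the scale of a root of the nucleation rate is familiar from metastability \cite{DSc}. In the proofs, the count of branching marks in Lemma~\ref{l3} is a discrete analogue of the count of relevant separation points in \cite{SSS}. The comparison with oriented percolation follows \cite{Du,LSS}, and the logarithmic lower bound is in the spirit of \cite{HS}.

\begin{rem}
The hypothesis $M\gg\log(n/\xi)$ cannot be dropped from Theorem~\ref{t2}: if $C_0\le M\ll\log(n/\xi)$, Theorem~\ref{t3} gives $\tm\gg t_*$. We do not find the leading constant when $M=O(\log(n/\xi))$. We make no claim for $M<C_0$, which includes the cases of two and three colours.
\end{rem}

\section{Proofs of the main results}
Throughout, $M\ge2$ and $n\ge10\xi$. Hence $\frac1{4\xi}\le b\le v\le\frac1\xi$ and $a+b\ge\frac14$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

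We run two copies $\sigma,\sigma'$ of the continuous-time chain with the same marks and arbitrary initial states. Let $\cF_t$ be the past up to time $t$, and $\tilde d(t)$ the worst-case distance in continuous time. The discrete chain is obtained by applying the marks in order, and the number of marks up to time $t$ is Poisson with mean $nt$. As $d$ is nonincreasing, for fixed $\eta\in(0,1]$ and $nt\to\infty$,
\begin{equation}\label{disc}
d((1+\eta)t)\le\max_{\sigma_0,\sigma_0'}\PP(\sigma_t\ne\sigma'_t)+o(1),\qquad d((1-\eta)t)\ge\tilde d(t)-o(1).
\end{equation}

\subsection{Estimates on histories}
Go backwards in time from a point $(x,t)$. Move to the copied site at a copy mark, split to both neighbours at a branching mark, and ignore nucleation marks. The points reached are the \emph{ancestors} of $(x,t)$, and $(x,t)$ is their \emph{descendant}. The \emph{history} of $(V,t)$ is the set of ancestors of $V\times\{t\}$. The colours on $V$ at time $t$ are determined by the marks on the history after time $s$ and the colours of the ancestors at time $s$.

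Edges are identified with half-integers. For an edge $e\in[\frac12,n+\frac12]$, the descendants of $(-\infty,e)$ after time $u$ form a half-line $(-\infty,R_u]$. We call $R$ the \emph{right front} from $e$. Left fronts are defined symmetrically, and satisfy the mirrored estimates. An interval that still has descendants has exactly those lying between the left front from its left end and the right front from its right end, these being the fronts of the two half-lines whose intersection it is.

\begin{lem}\label{l1}
For $t,y>0$, each of the following events has probability at least $1-C(\sqrt t+\xi)/y$.
\begin{enumerate}[label=\rm\roman*)]
\item $\min(e+bu-y,\,n)\le R_u\le e+bu+y$ for all $u\le t$.
\item For a given interval $V$, the ancestors of $(V,t)$ at time $t-u$ lie within distance $bu+y$ of $V$, for all $u\le t$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $y\ge C$. First let $n=\infty$. At positions $\ge2$ the front jumps up at rate $a+b$ and down at rate $a$. Its drift differs from $b$ by at most $1$ at position $1$, and by at most $1/\xi$ at position $0$. Each visit to $1$ is the last with probability at least $b/2$. Visits to $1$ last on average at most $4$, and visits to $0$ last on average $\xi$. So the time integral of $|\text{drift}-b|$ has mean at most $C\xi$. Doob's and Markov's inequalities give i).

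For finite $n$ the front is the same until it reaches $n-1$. From there it jumps to the absorbing position $n$ at rate $1\ge a+b$. It therefore dominates the previous front truncated at $n$, and exceeds its running maximum by at most $1$. This proves i).

For ii) let $z=\min V$. Ancestors of real sites are $\ge0$, so we may assume $y\le z\le n$. Take a right front whose line of slope $b$ passes within distance $1$ of $z-y/2$ at time $t$. Start it at time $0$ if possible, and otherwise later, from $e=\frac12$. If it obeys i) with $y/4$, it ends to the left of $z$, so all ancestors of $V$ lie to its right. Before it starts the required bound is trivial. The other side is symmetric.
\end{proof}

The \emph{bulk system} is obtained by keeping the marks of $2,\dots,n-1$ and giving all other sites of $\Z$ independent marks with the interior rates. Let $q(u)$ be the probability that a site has descendants after time $u$ in the bulk system. Put
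\begin{equation}\label{rho}
\rho=\frac{2b}{2a+3b}=\frac{1+O(1/M)}{\xi+\frac12}\in\Big[\frac1{3\xi},\frac1\xi\Big],\qquad\text{so that}\quad\rho b=\frac{1+O(1/M)}{2\xi^2-\frac12}.
\end{equation}

\begin{lem}\label{l2}
Let $g(u)=C(1/\xi+1/\sqrt u)$ with $C$ large enough.
\begin{enumerate}[label=\rm\roman*)]
\item We have $q(u)\le\rho+C\xi/u$. In the bulk system, an interval of $h$ sites has descendants forever with probability at least $1-(1-\rho)^h$.
\item In either system, a real site has descendants after time $u$ with probability at most $g(u)$.
\item For $2\le x\le n-1$, the history of $\{x-1,x+1\}$ shrinks to a single site at some moment within time $u$ with probability at least $1-g(u)$.
\end{enumerate}
\end{lem}

\begin{proof}
i) The number of descendants increases by one at rate $2(a+b)$. It decreases at rate $2a$ from values $\ge2$, and at rate $2a+b$ from $1$. Hence $h$ sites survive with probability $1-(1-\rho)(\frac a{a+b})^{h-1}$, and $\frac a{a+b}\le1-\rho$. Each visit to $1$ ends in extinction with probability at least $1/3$, and excursions that return to $1$ have mean duration $1/(2b)$. So the extinction time $\zeta$ of one site satisfies $\EE[\zeta;\zeta<\infty]\le C\xi$. This gives the bound on $q$.

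ii), iii) Let $h=\min(\xi/256,\sqrt u)$. The claims are trivial if $h\le2$. For ii), let $Y$ count the descendants, with weight $\frac12$ for sites $1$ and $n$ in the finite system. For iii), let $Y$ be the diameter of the set of ancestors, and set $Y=h$ as soon as a ghost site is reached. Stop at the first time $\zeta$ at which $Y=0$ or $Y\ge h$.

Leave aside for now the jumps in iii) of an extreme ancestor at site $1$ or $n$. Then the rates in Section~\ref{s11} show that $Y$ has drift at most $2v$, and makes jumps of size $\frac12$ or $1$ at total rate at least $\frac14$. So $\varphi(Y)=Y(4h-Y)$ has drift at most $8hv-\frac1{16}\le-\frac1{32}$. The jumps left aside add at most $-2h\theta+3h^2/\xi\le0$. Since $\varphi(Y_0)\le8h$, optional stopping gives
$$3h^2\,\PP(Y_\zeta\ge h)+\EE\zeta/32\le8h .$$
Thus $\PP(Y_\zeta\ge h)+\PP(\zeta>u)\le C/h+Ch/u\le g(u)$.
\end{proof}

Fix a time $s$ and give all sites distinct \emph{labels} at that time. A copy mark copies a label, and nucleation marks are ignored. A branching mark passes on the label of the neighbours if their labels agree, and otherwise \emph{creates} a new label. By induction, each label occupies an interval, and points with the same label have the same ancestors at time $s$.

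The history of $(V,t)$ is \emph{regular from time $s$} if:
\begin{itemize}
\item[(R1)] no nucleation mark lies on it after time $s$;
\item[(R2)] the colours $U$ of the creating marks on it differ from each other, and from the colours in both copies of its points at time $s$.
\end{itemize}
Call a point \emph{fresh} if, in both copies, its colour is the $U$ of the mark that created its label. On a regular history the following hold in each copy.
\begin{itemize}
\item[(F1)] Points with the same label have the same colour.
\item[(F2)] The colour $U$ of a creating mark is carried by no label other than the one created there. A point with any other colour has an ancestor of that colour at time $s$.
\item[(F3)] Descendants of fresh points are fresh.
\end{itemize}
These follow by induction over the marks. Indeed, a creating mark fails to use its own $U$ only when two different labels share a colour. By (F2) that colour dates from time $s$, so neither neighbour is fresh.

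\begin{lem}\label{l3}
Fix $A\ge1$. Let $V$ be an interval with $|V|\le A\xi$, and let $\xi^2/A\le t-s\le A\xi^2$. Given $\cF_s$, the history of $(V,t)$ is regular from time $s$ with probability tending to $1$ as $M\to\infty$, uniformly in the other data. This remains true if one more independent uniform colour is added to the colours $U$ in {\rm(R2)}.
\end{lem}

\begin{proof}
By Lemma~\ref{l1}, with probability as close to $1$ as we wish, the history stays in an interval $W$ of $O(\xi)$ sites. The expected number of nucleation marks in $W$ with descendants at time $t$ is at most $|W|K^{-1}\int_0^{t-s}g=O(1/M)$.

Let $Z$ count the creating marks in $W$, and the real sites of $W$ at time $s$, that have descendants at time $t$. A branching mark at an interior point $(x,u)$ is counted only if two independent events occur. The history of its neighbours must not shrink to one site during $[s,u]$, and the mark must have descendants at time $t$. By Lemma~\ref{l2},
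$$\EE Z\le|W|g(t-s)+|W|\,b\int_s^tg(u-s)g(t-u)\,du+\frac2\xi\int_0^{t-s}g=O(1).$$
Given the positions and types of the marks, a forbidden coincidence of colours has probability at most $3(Z+1)^2/N$. Finally $N\ge M$.
\end{proof}

\subsection{Comparison with oriented percolation}
Fix $\eps\in(0,\frac1{100})$, and let $r=\lceil1/\eps\rceil$ and $H=r^2$. Declare the points $(j,k)$, with $j\in\Z$ and level $k\ge0$, independently \emph{closed} with probability $\delta_1$ and \emph{open} otherwise. For a finite set $D\subset\Z$ let $\Gamma_0(D)=D$, and let $\Gamma_{k+1}(D)$ be the set of elements of $\Gamma_k(D)+\{-r,r\}$ that are open at level $k+1$. The residue classes of $D$ modulo $2r$ evolve on disjoint sublattices.

\begin{lem}\label{l4}
One can choose $\delta_1\in(0,\eps]$ so that, for all $D$ and $k\ge1$,
$$\PP\big(\Gamma_i(D)=\emptyset\text{ for some }i\big)\le\eps^{|D|},\qquad\PP\big(0<|\Gamma_k(\{0\})|\le(1-\eps)k\big)\le\eps^k .$$
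\end{lem}

\begin{proof}
It suffices to treat one residue class. Identify its sublattice with a half-plane of $\Z^2$, with steps up and right, and replace each reached point by a unit square. Exactly half of the sides on the outer contour of a finite component are top or right sides.

Suppose the process dies. Each top or right side on these contours faces a closed point, and each closed point is faced at most twice. The contours contain the other two sides of every point of $D$, so their total length is $m\ge2|D|$. Trace them in turn, starting each at the first point of $D$ not yet met. This leaves at most $3^m$ possibilities, so the probability is at most $\sum_{m\ge2|D|}(3\delta_1^{1/4})^m$.

For the second bound, cut the cluster at level $k$. Its width and height add up to at least $k+|\Gamma_k|$, so its contour has length $m\ge2k+2|\Gamma_k|$. If $|\Gamma_k|\le(1-\eps)k$, then at most $2|\Gamma_k|\le(1-\frac\eps2)\frac m2$ of the top and right sides belong to level $k$. The others face at least $\eps m/8$ closed points. The probability is therefore at most $\sum_{m\ge2k}(3\delta_1^{\eps/8})^m$.
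\end{proof}

We use the theorem of Liggett, Schonmann and Stacey \cite{LSS}: given $\delta_1>0$ and a finite range of dependence, there is $\delta>0$ such that every family of events indexed by $\Z$, with that range and with probabilities at least $1-\delta$, dominates an independent family with probabilities $1-\delta_1$. Fix such a $\delta$ for range $H$, small enough that also $(2\delta)^{1/(4H)}\le\delta_1$.

Next take $L$ large in terms of $\eps$, and then $M$ and $n/\xi$ large in terms of $\eps$ and $L$. Put
$$\ell=\lceil L\xi\rceil,\qquad\tau=(r+3)\ell/b,\qquad B_j=\{j\ell+1,\dots,(j+1)\ell\}.$$
We call $B_j$ a \emph{block} and $(k\tau,(k+1)\tau]$ the $k$th \emph{slab}. For $t\le\tau$ and $y\ge\ell/20$, the error in Lemma~\ref{l1} tends to $0$ as $L\to\infty$.

An edge is \emph{clean} if, in each copy, none of the colours of the $\ell$ sites on its left occurs among the $\ell$ sites on its right. The block $B_j$ is \emph{good} if the copies agree on it and $x+\frac12$ is clean for some $x\in B_j$. The edges $\frac12$ and $n+\frac12$ are always clean. \emph{Ghost blocks}, which contain no real site, are always good.

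\begin{lem}\label{l5}
There are events $O_{j,k}$ with the following properties. Given $\cF_{k\tau}$, the event $O_{j,k}$ has probability at least $1-\delta$ and depends only on the marks of slab $k$ within $3r+11$ blocks of $B_j$. Moreover:
\begin{enumerate}[label=\rm\roman*)]
\item If $B_j$ is good at time $k\tau$ and $O_{j,k}$ occurs, then $B_{j-r}$ and $B_{j+r}$ are good at time $(k+1)\tau$.
\item If the hypothesis of {\rm i)} holds for two indices $i\le j$, and the copies agree on $B_i\cup\dots\cup B_j$ at time $k\tau$, then they agree on $B_{i-r}\cup\dots\cup B_{j+r}$ at time $(k+1)\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Shift time so that $k=0$. If $B_j$ is not good, or is more than $r+1$ blocks from the real sites, let $O_{j,0}$ be the sure event. Otherwise take the leftmost clean edge of $B_j$, and let $e=e_j$ be the nearest edge to it in $[\frac12,n+\frac12]$. Let $V$ be the set of sites within $(r+4)\ell$ of $e$, and let $y=\ell/20$. The event $O_{j,0}$ requires the following.
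\begin{itemize}
\item The history of $(V,\tau)$ is regular from time $0$ and stays within $(2r+8)\ell$ of $e$.
\item Both fronts from $e$, the right front from $e-\ell$ and the left front from $e+\ell$ obey Lemma~\ref{l1}\,i) up to time $\tau$. Fronts starting outside $[\frac12,n+\frac12]$ are omitted.
\item In each block $B_{j'}\subset[1,n]$ with $|j'-j|\le r$, the two end sites at time $\tau$ have different sets of ancestors at time $0$.
\end{itemize}
The last condition holds for a block if some right or left front ends strictly inside it. This is likely by Lemma~\ref{l1}, for a front aimed at its midpoint. Lemmas~\ref{l1} and~\ref{l3} thus give the probability bound, and the locality is clear.

Call a point \emph{mixed} if it has ancestors on both sides of $e$ at time $0$. We claim that mixed points of the history are fresh. Each of them descends from a branching mark $(x,u)$ such that $x-1$ has all its ancestors on the left of $e$, and $x+1$ has all its ancestors on the right. Just before this mark, the right front from $e$ is $\le x$ and the left front is $\ge x$. This forces $bu\le y+1$ and $|x-e|\le y+1$. The fronts from $e\pm\ell$ have then not reached $x\pm1$, so the ancestors of $x\pm1$ lie within $\ell$ of $e$. Since $e$ is clean, (F2) shows that $x-1$ and $x+1$ have different colours in each copy. Hence the mark produces a fresh point, and (F3) proves the claim.

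At time $\tau$ the mixed sites lie in $V$ and include all real sites of $B_{j-r-1}\cup\dots\cup B_{j+r+1}$. The copies agree there. Labels occupy intervals and distinct fresh labels have distinct colours, so an edge of $B_{j\pm r}$ that separates two labels is clean. Such an edge exists by the third condition, unless the block is a ghost block or already has the clean edge $n+\frac12$. This proves i).

For ii), take a real site of $B_{i-r}\cup\dots\cup B_{j+r}$ at time $\tau$. If it is mixed for $e_i$ or $e_j$, it is fresh. Otherwise all its real ancestors lie between $e_i$ and $e_j$, where the copies agreed. If $B_i$ or $B_j$ is a distant ghost block, the constraint on that side is not needed.
\end{proof}

Partition the blocks into \emph{groups} of $H$ consecutive blocks. A block is \emph{active} if the $2r+10$ blocks on each side of it belong to its group and contain no ghost site. Away from the two ends of the chain, a proportion at most $5\eps$ of the blocks is inactive. Put
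$$p=(1-7\eps)\rho\ell\tau/K,\qquad u_0=4\ell/b .$$
Note that $p\to0$ as $M\to\infty$ with $\eps$ and $L$ fixed.

\begin{lem}\label{l6}
For active $j$ there are events $S_{j,k}$, called \emph{seeds}, with the following properties. Given $\cF_{k\tau}$, each has probability $p$, seeds in the same group are disjoint, and they depend only on the marks of that group in slab $k$ and on an independent coin. On $S_{j,k}$, the block $B_j$ is good at time $(k+1)\tau$, and it contains in slab $k$ a nucleation mark that has descendants after time $u_0$ in the bulk system.
\end{lem}

\begin{proof}
Take $k=0$. Let $V$ be the union of the active blocks of the group and their neighbours. Consider nucleation marks $(x,u)$, with $x\in B_j$ and $u\le\tau-u_0$, such that:
\begin{itemize}
\item[(S1)] the history of $(V,\tau)$, back to time $0$, stays within $(r+4)\ell$ of $V$;
\item[(S2)] it is regular from time $u$, where (R2) refers to the colours just before $u$ and includes the colour of the mark among the colours $U$;
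\item[(S3)] the descendants of $(x,u)$ at time $\tau$ include $B_{j-1}\cup B_j\cup B_{j+1}$;
\item[(S4)] the end sites of $B_j$ at time $\tau$ have different sets of ancestors at time $u$.
\end{itemize}
By (S1) these conditions depend only on the marks of the group. Start the labels at time $u$, and regard the label of $x$ as created by the nucleation mark. Then (F1)--(F3) hold and $(x,u)$ is fresh, so $B_j$ is good at time $\tau$, as in Lemma~\ref{l5}. A group contains at most one such mark, because a later one would violate (R1) for an earlier one.

By the Mecke formula, the probability that $B_j$ contains such a mark is therefore
$$\frac1K\int_0^{\tau-u_0}\sum_{x\in B_j}\PP\big(\text{(S1)--(S4) hold for a mark added at }(x,u)\big)\,du .$$
Fix $u$. Conditions (S1), (S2) and (S4) do not involve $x$. Consider the event that they hold and that all fronts started at time $u$ from the two ends of $B_j$ obey Lemma~\ref{l1}\,i) with $y=\ell/20$. By Lemmas~\ref{l1} and~\ref{l3} we may assume that it has probability at least $1-\eps^2/4$. On this event the descendants of $B_j$ avoid sites $1$ and $n$. Also, since $b(\tau-u)\ge4\ell$, condition (S3) holds for every $x\in B_j$ that has a descendant at time $\tau$.

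Choose $\lfloor\ell/h\rfloor$ disjoint intervals of $h=\lceil\eps\xi\rceil$ sites in $B_j$. By Lemma~\ref{l2}\,i), each contributes to the sum at least
$$1-(1-\rho)^h-\eps^2/4\ge(1-2\eps)h\rho,$$
where we used $(h-1)\rho\le\eps$ and $h\rho\ge\eps/3$. Since $\lfloor\ell/h\rfloor h\ge(1-\eps)\ell$ and $\tau-u_0\ge(1-4\eps)\tau$, the probability is at least $p$. An independent coin reduces it to exactly $p$.
\end{proof}

Apply the domination theorem slab by slab, adding the auxiliary randomness to the filtration. We obtain a percolation configuration as in Lemma~\ref{l4} in which $O_{j,k}$ occurs whenever $(j,k)$ is open, and whose levels $\ge k$ are independent of $\cF_{k\tau}$. Induction with Lemma~\ref{l5} shows that the copies agree between the extreme points of a cluster started from a good, open block. This gives:
\begin{itemize}
\item[(G)] Suppose $B_j$ is good at time $k\tau$, the point $(j,k)$ is open, and its cluster has more than $(1-\eps)i$ points at level $k+i$. Then at time $(k+i)\tau$ the copies agree on all blocks within distance $(1-2\eps)ri-2r$ of $B_j$, counted in blocks.
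\end{itemize}

\begin{prop}\label{p1}
For every $\eta\in(0,1)$ there are $c,C>0$ such that, if $M\ge C$, $n\ge C\xi$ and $t\ge C\xi^2$, then
$$\PP(\sigma_t\ne\sigma'_t)\le C\Big(1+\frac{n\xi}t\Big)\Big(e^{-ct/\xi^2}+\exp\Big\{-\frac{(1-\eta)t^2}{(2\xi^2-\frac12)K}\Big\}\mathbf 1_{\{t\le2n\xi\}}\Big).$$
\end{prop}

\begin{proof}
Let $f_k(D)$ be the probability that no block with index in $D$ is good at time $k\tau$. Let $\|D\|$ be the number of active indices in $D$. We first show that
\begin{equation}\label{dual}
f_k(D)\le\EE\Big[\exp\Big\{-p\sum_{i<k}\|\Gamma_i(D)\|\Big\};\ \Gamma_0(D),\dots,\Gamma_k(D)\text{ contain no ghost block}\Big].
\end{equation}
This is clear if $k=0$ or if $D$ contains a ghost block. For the induction step, condition on $\cF_{k\tau}$, and let $G$ be the set of good indices in $D+\{-r,r\}$. If no block of $D$ is good at time $(k+1)\tau$, then no seed occurs in $D$, and $O_{j,k}$ fails for all $j\in G$.

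Choose $G'\subset G$ with spacing at least $4H$ and $|G'|\ge|G|/(4H)$. Each $O_{j,k}$ involves at most two groups. Discard the seeds of these groups for $j\in G'$. The remaining requirements concern disjoint sets of marks, so the conditional probability is at most
$$\delta^{|G'|}e^{-p\|D\|+2Hp|G'|}\le e^{-p\|D\|}(2\delta)^{|G'|}\le e^{-p\|D\|}\delta_1^{|G|}.$$
Now $\delta_1^{|G|}$ is the probability that an independent copy of $\Gamma_1(D)$ contains no good index. Hence $f_{k+1}(D)\le e^{-p\|D\|}\EE f_k(\Gamma_1(D))$, and \eqref{dual} follows.

Let $k=\lfloor t/\tau\rfloor$, $m=\lfloor\eps k\rfloor$ and $k_1=k-8m$. In the rest of the proof $c$ and $C$ may depend on $\eps$ and $L$, while $O(\eps)$ has an absolute constant. We have $m\ge ct/\xi^2$. Cover the real sites by at most $C(1+n\xi/t)$ intervals $J$ of $2rm$ blocks.

Fix $J$. Let $D$ be the set of $j\in J$ such that $(j,k_1)$ is open and its cluster has more than $8m(1-\eps)$ points at level $k$. This set is independent of $\cF_{k_1\tau}$. By (G), the copies disagree somewhere on $J$ at time $k\tau$ with probability at most $\EE f_{k_1}(D)$.

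By Lemma~\ref{l4}, a given set of $m'$ points of level $k_1$ consists of closed points and points with finite clusters with probability at most $(2\eps)^{m'}$. So, except with probability $2r2^m(2\eps)^{m/2}+2rm\eps^{8m}\le Ce^{-cm}$, the set $D$ has at least $m/2$ points in each residue class modulo $2r$.

Fix such a $D$ and apply Lemma~\ref{l4} to the percolation in \eqref{dual}. Except with probability $Ce^{-cm}$, each class contains a point of $D$ whose cluster is infinite and has more than $(1-\eps)i$ points at every level $i\ge m$. Then
$$|\Gamma_i(D)|\ge2r(1-\eps)i\qquad(i\ge m),$$
while $\Gamma_i(D)$ lies in an interval of $2r(i+m)$ blocks. If no ghost block is met, it follows that $\|\Gamma_i(D)\|\ge2r(1-\eps)i-10\eps r(i+m)-C$. Therefore, for $k$ large,
$$p\sum_{i<k_1}\|\Gamma_i(D)\|\ge(1-O(\eps))\,prk^2\ge(1-O(\eps))\,\frac{\rho b\,t^2}K .$$
If $t>2n\xi$, then $2r(1-\eps)k_1\ell\ge(1-O(\eps))2bt>n+\ell$, so a ghost block is necessarily met. It remains to sum over $J$, use \eqref{rho}, and choose $\eps$ small in terms of $\eta$.
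\end{proof}

\subsection{Proof of Theorem \ref{t2}}
Put $\Lambda=n^2/K$. For the lower bounds we start with all sites of colour $1$. An interval $S$ has colour $1$ at time $t$ if its history contains no ghost site and no nucleation mark. On the other hand,
\begin{equation}\label{mono}
\pi(S\text{ is monochrome})=\Big(1-\frac{N-1}{N\xi}\Big)^{|S|-1}\le e^{-(|S|-1)/(2\xi)} .
\end{equation}

a) Since $\log\Lambda\le2\log(n/\xi)\ll M$, we have
$$t_*/\xi^2\asymp\sqrt{M\log\Lambda}\gg\log\Lambda,\qquad n\xi/t_*\asymp\sqrt{\Lambda/\log\Lambda}.$$
Also $t_*^2/((2\xi^2-\frac12)K)=\frac12\log\Lambda$. Proposition~\ref{p1} and \eqref{disc} thus give $d(st_*)\to0$ for every $s>1$.

Now let $t=(1-\eta)t_*$ with $0<\eta<1$, and let $y=\eps bt$ with $\eps$ small. Choose intervals $S$ of $\lfloor y\rfloor$ sites, at distance at least $4bt$ from each other and from the ends. We can choose a number of order $\sqrt{\Lambda/\log\Lambda}$ of them. Let $F_S$ be the event of Lemma~\ref{l1}\,ii) for $S$; its probability tends to $1$. Let $\mathcal A$ be the total length of the history of $(S,t)$. Then
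$$\EE[\mathcal A;F_S]\le\int_0^t(2bu+3y+1)\,q(u)\,du\le(1+C\eps)\rho b\,t^2 .$$
Indeed, by Lemma~\ref{l2}, $q(u)\le(1+\eps)\rho$ for $u\ge C\xi^2/\eps$, and the smaller values of $u$ contribute $O_\eps(t)=o(\rho bt^2)$.

Given the copy and branching marks, and on $F_S$, the history contains no nucleation mark with probability $e^{-\mathcal A/K}$. Let $E_S$ be the event that $F_S$ occurs and the history contains no nucleation mark. By Jensen's inequality, for $\eps$ small and far enough along the sequence,
$$\PP(E_S)\ge\tfrac12\exp\big\{-\tfrac12(1+C\eps)(1-\eta)^2\log\Lambda\big\}\ge\Lambda^{-(1-\eta)/2}.$$
The events $E_S$ depend on disjoint sets of marks, so one of them occurs with probability tending to $1$. By \eqref{mono}, the $\pi$-probability that one of our intervals is monochrome is at most $C\sqrt\Lambda\,e^{-c\eps t/\xi^2}\to0$. Thus $\tilde d(t)\to1$, and \eqref{disc} completes the proof of a).

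\medskip
b) Let $t=sn/v$, and rescale space by $n$ and time by $n/v$. Constants may now depend on $\lambda$ and $s$, but not on $\eps$ or $L$. By \eqref{rho}, $\rho n^2/(vK)\to\lambda$. The rescaled sizes of groups and slabs tend to $0$. By Lemma~\ref{l6}, the seeds of different groups and slabs are independent. So the rescaled seeds converge in law to a Poisson process of some intensity $\lambda_\eps\in[(1-C\eps)\lambda,\lambda]$.

\emph{Upper bound.} Say that $(j,k)$ \emph{spreads} if it is open and its cluster has more than $(1-\eps)i$ points at level $k+i$ for all $i\ge1$. By Lemma~\ref{l4} this has probability at least $1-4\eps$, and it is independent of $\cF_{k\tau}$. The expected number of seeds up to time $t$ is bounded. Hence, except with probability $C\eps$, the point $(j,k+1)$ spreads for every seed $S_{j,k}$ up to time $t$, and so do the two ghost blocks nearest to the real sites, at level $0$. By (G), agreement then grows from all these sources at rescaled speed at least $1-C\eps$. Therefore
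$$\limsup\ \max_{\sigma_0,\sigma'_0}\PP(\sigma_t\ne\sigma'_t)\le\PP\big(\cT_\lambda\ge(1-C\eps)s\big)+C\eps .$$

\emph{Lower bound.} Call a nucleation mark \emph{lasting} if it has descendants after time $u_0$ in the bulk system. For $L$ large, Lemma~\ref{l2}\,i) gives $q(u_0)\le(1+\eps)\rho$. So the expected number of lasting marks in $[2,n-1]\times[0,t]$ is at most $(1+\eps)\lambda s+o(1)$. Each seed supplies its own lasting mark, and the expected number of seeds tends to $\lambda_\eps s$. Hence, except with probability $C\eps+o(1)$, every lasting mark belongs to a seed.

Any other nucleation mark on a history contained in $[2,n-1]$ must lie in the last $u_0$ units of time. The expected number of such marks is at most
$$\frac nK\int_0^{u_0}g=O_L\big(\sqrt{\Lambda/M}\big)\to0 .$$

Divide $[1,n]$ into $\lceil1/\eps\rceil$ nearly equal intervals. With probability tending to $1$, all their histories obey Lemma~\ref{l1}\,ii) with $y=\eps n$. Suppose that some $y_0\in[0,1]$ has $\min(y_0,1-y_0)>s+3\eps$, and that $s_i+|y_0-y_i|>s+3\eps$ for all rescaled seeds $(y_i,s_i)$ up to time $t$. Then the history of the interval containing $ny_0$ avoids the ends and all nucleation marks, so this interval is monochrome. By \eqref{mono}, the $\pi$-probability that one of the intervals is monochrome tends to $0$. Thus
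$$\liminf\tilde d(t)\ge\PP(\cT_\lambda>s+4\eps)-C\eps .$$
Let $\eps\to0$ in both bounds. The conclusion follows from \eqref{disc}, since the law of $\cT_\lambda$ has no atom other than $1/2$. \qed

\subsection{Proof of Theorem \ref{t3} and Corollary \ref{c1}}
Put $\nu=n/\xi$ and $\Theta=\xi^2\log\nu+\xi\sqrt{K\log(1+\Lambda)}$.

\medskip
a) \emph{Upper bounds.} Apply Proposition~\ref{p1} with $\eta=\frac12$ and $t=A\Theta$, where $A$ is a large constant. The first term is at most $C\nu^{1-cA}$. If $\Lambda\ge1$, the second is at most $C\sqrt\Lambda\,(1+\Lambda)^{-A^2/4}$. If $\Lambda<1$, then $t\ge An\xi/\sqrt2>2n\xi$ and the second term vanishes. By \eqref{disc}, $\tm\le2A\Theta$.

Moreover $e^{-t/\tr}\le2\tilde d(t)$ for every $t$. Letting $t\to\infty$ in Proposition~\ref{p1} gives $\tr\le C\xi^2$.

\medskip
b) \emph{The lower bounds of order $\xi^2$ and $\xi^2\log\nu$.} For an interval $I\subset[2,n-1]$ of $h=\lceil\xi\rceil$ sites and a colour $\alpha$, let
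$$\psi_{I,\alpha}(x)=\frac1h\sum_{i\in I}\Big(\mathbf 1_{\{x_i=\alpha\}}-\frac1N\Big),\qquad Q_I(x,x')=\sum_{\alpha=1}^N\psi_{I,\alpha}(x)\psi_{I,\alpha}(x').$$
Then $|Q_I|\le1$, each $\psi_{I,\alpha}$ has mean zero under $\pi$, and
$$\sum_\alpha\EE_\pi\psi_{I,\alpha}^2=\frac{1-1/N}{h^2}\sum_{i,j\in I}\theta^{|i-j|}\ge c_0>0 .$$
In equilibrium, an update of an interior site changes its colour with probability at most $2/\xi+1/K\le3/\xi$. So the continuous-time Dirichlet forms of the $\psi_{I,\alpha}$ add up to at most $3/\xi^2$. This gives $\tr\ge c_0\xi^2/3$. Jensen's inequality for the spectral measure also gives, for the stationary chain,
$$\EE Q_I(\sigma_0,\sigma_t)\ge c_0\exp\{-3t/(c_0\xi^2)\}=c_0\nu^{-1/10}\qquad\text{at }t=\frac{c_0}{30}\,\xi^2\log\nu .$$

Let $Q$ be the average of the $Q_I$ over about $\sqrt\nu$ intervals with spacing $\Delta\asymp\xi\sqrt\nu$. By Lemma~\ref{l1}, the history of $(I,t)$ stays within $\Delta/4$ of $I$, except with probability $C\nu^{-1/3}$. Under $\pi$, functions bounded by $1$ of two regions at distance $\Delta/4$ have covariance at most $C\theta^{\Delta/4}$. Hence $Q$ has variance at most $C\nu^{-1/3}$, both under the law of $(\sigma_0,\sigma_t)$ and under $\pi\otimes\pi$. Its mean under $\pi\otimes\pi$ is $0$.

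By Chebyshev's inequality, these two laws are at total variation distance at least $1-C\nu^{-2/15}$. This distance is at most $\tilde d(t)$. For $C_0$ large, \eqref{disc} gives $\tm\ge c\,\xi^2\log\nu$.

\medskip
c) \emph{The full lower bound.} Suppose that $\tm/\Theta\to0$ along a sequence satisfying the assumptions. By b), $\log^2\nu=o(M\log(1+\Lambda))$. Since $\log(1+\Lambda)\le3\log\nu$ and $M\log(1+\Lambda)\le\nu^2$, it follows that $M/\log\nu\to\infty$ and $\nu\to\infty$. So one of the two cases of Theorem~\ref{t2} applies along a subsequence.

In the first case $\tm\sim t_*\asymp\Theta$. In the second, $\PP(\cT_\lambda>s)>\frac12$ for some $s>0$, so eventually $\tm\ge sn\xi\ge s\Theta/2$. Both contradict our assumption, which proves Theorem~\ref{t3}.

Parts a) and b) give $\tr\asymp\xi^2$. The last assertion of Corollary~\ref{c1} follows from Theorem~\ref{t2}\,b) and from Theorem~\ref{t3}, which gives $\tm\asymp n\xi$ when $\Lambda$ is bounded. \qed

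\end{document}
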